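# Minimax Bandwidth and Model Choice for Density Scores

Claude

*Autonomous unpublished manuscript*

SUMMARY

Estimates of the score $\nabla f/f$ of a density on $\mathbb R^d$ can be cross-validated through integration by parts. We determine how much accuracy this costs, assuming of $f$ only that its Fisher information is finite. For a class of analytic kernels with exponential tails, the expected Fisher divergence at the cross-validated bandwidth exceeds that at the best bandwidth by a proportion of at most $n^{-d/(2d+12)}$, up to logarithmic factors. The bound is uniform over all such densities, and no selector has a better exponent. For the choice among $M\le e^n$ fixed vector fields in a Hölder ball of order $\beta>1$, the same criterion is minimax up to constants when the best candidate has loss at most 1. If one candidate is correct, the minimax risk is of order $(n^{-1}\log M)^{\beta/(\beta+1)}$ in every dimension.

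*Keywords*: CROSS-VALIDATION; FISHER DIVERGENCE; KERNEL ESTIMATORS; MINIMAX REGRET; SCORE MATCHING

## 1. INTRODUCTION

In many uses of density derivatives, the quantity that is finally needed is the score $\psi=\nabla f/f$. It enters adaptive estimators of location (Stone, 1975) and average derivative estimators (Härdle and Stoker, 1989), and it drives algorithms for mode seeking and sampling. Its simplest estimate is the score of a kernel density estimate. The usual measure of error is the Fisher divergence $\int|\hat\psi-\psi|^2f$.

Choosing the amount of smoothing is delicate for this loss. The estimate is a ratio, with a denominator that is unreliable wherever data are sparse. Moreover, the natural empirical version of the loss involves one more derivative than the loss itself controls.

For the density itself, Stone (1984) proved that least squares cross-validation is asymptotically optimal at each bounded density with bounded marginals. Later oracle inequalities, such as that of Dalelane (2005), have remainders which depend on $f$. For $L_1$ loss, Devroye and Lugosi (1997) obtained a bound which is free of $f$, with leading factor near 3. Hall and Marron (1987) found limits to the accuracy of any selector over smooth densities. Härdle, Marron and Wand (1990), with scores as one motivation, used integration by parts to cross-validate estimates of $f^{(k)}$. They proved asymptotic optimality when $f$ has $2k+2$ bounded derivatives, and suggested that $2k$ derivatives are needed.

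The corresponding criterion for scores is due to Cox (1985) and Hyvärinen (2005), and is known as score matching. Data-driven smoothing of scores has been studied by Faraway (1992), Park (1993), Sasaki *et al.* (2014) and Jewson and Rossell (2022), among others. The selector closest to ours is that of Imai *et al.* (2022), who applied the leave-one-out criterion to powers of a univariate kernel estimate. Rates for score estimation under smoothness, tail or shape conditions are given by Wibisono *et al.* (2024), Lewis *et al.* (2025) and Bonis *et al.* (2026).

This paper asks what must be lost by letting the data choose, when nothing is assumed about $f$ beyond finite Fisher information. We give upper and lower bounds for two problems: the choice of a bandwidth, and the choice among arbitrary smooth candidates. The bounds match up to logarithms in the first problem and up to constants in the second, and in both the upper bound is attained by score matching. As far as we know, bounds of this kind that are uniform in $f$ have not been published for either problem.

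Section 2 defines the selection rules. Section 3 shows by examples that the tails of the kernel matter. The results are stated in Section 4 and proved in Section 5.

## 2. CROSS-VALIDATION FOR SCORES

Let $\mathcal F$ be the class of densities on $\mathbb R^d$ for which $\sqrt f$ has a square integrable weak gradient. For $f\in\mathcal F$ write $Pg=\int gf$, so that the Fisher information is $I=P|\psi|^2\in(0,\infty)$. Let $X_1,\dots,X_n$ be a random sample from $f$, with empirical measure $P_n$. For a vector field $v$ put

$$J(v)=P|v-\psi|^2,\qquad \ell[v]=|v|^2+2\operatorname{div}v .$$

If $v$ is bounded and Lipschitz, integration by parts gives

$$P(v\cdot\psi)=-P\operatorname{div}v,\qquad J(v)=I+P\ell[v]. \tag{1}$$

Given a positive kernel $K$, let $K_h=h^{-d}K(\cdot/h)$ and

$$\hat\psi_h(x)=\nabla\log\sum_{j=1}^nK_h(x-X_j),\qquad \hat\psi_\infty=0 .$$

Its loss and risk are $J(h)=J(\hat\psi_h)$ and $R(h)=EJ(h)$. Let $\hat\psi_{h,i}$ be the estimate computed without $X_i$. In view of equation (1), we let $\hat h$ be a measurable minimizer, over all of $(0,\infty]$, of

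$$\mathrm{CV}(h)=n^{-1}\sum_{i=1}^n\ell[\hat\psi_{h,i}](X_i).$$

No trimming, ridge term or preliminary range of bandwidths is used.

The same identity gives a rule for comparing arbitrary estimates $v_1,\dots,v_M$, which are fixed or have been fitted to an independent sample:

$$\hat v\in\mathop{\rm argmin}_{v\in\{v_1,\dots,v_M\}}P_n\ell[v]. \tag{2}$$

Both rules face the same obstacle. The noise in a comparison of $v$ with $v'$ depends on $P\{\operatorname{div}(v-v')\}^2$, whereas their losses control only $P|v-v'|^2$. Interpolation connects these quantities when the weight $f$ is regular; see Yakovlev *et al.* (2025) and Bonis *et al.* (2026). We shall show that any bounded field with small loss forces $f$ to have the regularity that is required.

## 3. EXAMPLES

*Example 1.* With the normal kernel, no uniform guarantee is possible for a selector $\tilde h$ that takes finite values. The same holds whenever $K(x)=\exp\{-\varphi(|x|)\}$, with $\varphi$ even, convex and differentiable and $\varphi'\to\infty$.

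To see this, fix $n\ge2$. Let $f$ be the mixture of standard normal densities centred at $0$ and $Te_1$, with weights $1-1/n$ and $1/n$. Fisher information is convex, so $\inf_hJ(h)\le J(\infty)\le d$. There is a $B$, independent of $T$, such that with probability bounded away from 0 we have $\tilde h\le B$ and $\max_i|X_i|\le B$. On this event, for large $T$,

$$|\hat\psi_{\tilde h}(x)|\ge\varphi'(T/2B)/2B\qquad\text{when }|x-Te_1|\le1 .$$

Hence $EJ(\tilde h)/E\inf_hJ(h)\to\infty$ as $T\to\infty$. Hall (1987) found a related interaction of tails for Kullback–Leibler loss.

*Example 2.* Let $K\propto e^{-\rho}$, where $\rho=(1+|x|^2)^{1/2}$. Then

$$\nabla K/K=-x/\rho,\qquad \Delta K/K=1-(d-1)\rho^{-1}-\rho^{-2}-\rho^{-3}.$$

Here $|\hat\psi_h|\le1/h$ for every sample. An observation which is isolated at scale $h$ makes a positive contribution of order $1/(nh^2)$ to $\mathrm{CV}(h)$, so the criterion itself penalizes very small bandwidths. This kernel satisfies the assumptions below, as does the logistic kernel when $d=1$.

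## 4. THEORETICAL RESULTS

Assume that $K(x)=\exp\{-\varphi(|x|)\}$ is a probability density, with $\varphi$ even and convex, and that

(a) $\nabla\log K$ extends to a bounded holomorphic function on a tube $\{z\in\mathbb C^d:|\operatorname{Im}z|<c\}$, for some $c>0$;

(b) $r\varphi''(r)$ and $r\varphi'''(r)$ are bounded.

By example 1, boundedness of $\nabla\log K$ cannot be dropped.

*Theorem 1.* Under the above assumptions, for each $p>0$ there is a constant $C$, depending only on $d$, $K$ and $p$, with the following property. Put

$$\epsilon_n=(\log n)^C\,n^{-d/(2d+12)} .$$

For all $n\ge C$ and all $f\in\mathcal F$, with probability at least $1-n^{-p}$,

$$J(\hat h)\le(1+\epsilon_n)\inf_hJ(h),\qquad R(\hat h)\le(1+\epsilon_n)\inf_hR(h).$$

Furthermore,

$$\sup_{f\in\mathcal F}\ \frac{EJ(\hat h)}{E\inf_hJ(h)}\le1+\epsilon_n .$$

The next theorem shows that the exponent cannot be improved by any method of bandwidth choice.

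*Theorem 2.* Under the same assumptions there is a constant $C$, depending only on $d$ and $K$, such that, for $n\ge C$ and every measurable selector $\tilde h$ with values in $(0,\infty]$,

$$\sup_{f\in\mathcal F}\ \frac{EJ(\tilde h)}{E\inf_hJ(h)}\ge1+(\log n)^{-C}\,n^{-d/(2d+12)} .$$

For the second problem, fix $\beta>1$. Let $\mathcal H_\beta$ consist of the vector fields whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by 1, those of the highest order being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant 1. The fields need not be gradients. For a rule $\tilde v$ which picks one of the candidates, let

$$\mathcal E(\tilde v)=\sup\,\{EJ(\tilde v)-\min_jJ(v_j)\},$$

where the supremum is over $f\in\mathcal F$ and $v_1,\dots,v_M\in\mathcal H_\beta$ with $\min_jJ(v_j)\le J_0$.

*Theorem 3.* Let $M\ge2$, $\gamma=n^{-1}\log M\le1$ and $0\le J_0\le1$. Then, for $\hat v$ defined by expression (2),

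$$\inf_{\tilde v}\mathcal E(\tilde v)\ \asymp\ \mathcal E(\hat v)\ \asymp\ \gamma^{\beta/(\beta+1)}+J_0^{(\beta-1)/(2\beta)}\gamma^{1/2},$$

with constants depending only on $d$ and $\beta$.

*Remark 1.* Theorem 1 implies that $J(\hat h)/\inf_hJ(h)\to1$ almost surely. Thus for this loss the doubling of smoothness in remark 2 of Härdle *et al.* (1990) does not occur: the criterion differentiates twice, but $f$ needs only one derivative. The theorem also covers the expected loss of the selected estimate, which their remark 1 set aside.

*Remark 2.* It follows from theorem 1 that $EJ(\hat h)\to0$ for every $f\in\mathcal F$. If $\psi$ is Hölder continuous with exponent $\alpha\in(0,1]$ and $|X_1|$ has an exponential moment, then

$$EJ(\hat h)=O\big[\{(\log n)^d/n\}^{2\alpha/(2\alpha+d+2)}\big].$$

Wibisono *et al.* (2024) obtained this power of $n$ for sub-Gaussian densities, and proved it optimal for $\alpha=1$. Their bandwidth depends on the smoothness and tail parameters, whereas $\hat h$ does not.

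*Remark 3.* The exponent in theorems 1 and 2 is $1/14$ for $d=1$ and increases to $1/2$ with $d$. In relative terms, tuning therefore becomes easier as the dimension makes estimation harder. The exponents in theorem 3 do not involve $d$. That theorem also shows that the rate $n^{-1}\log M$, familiar from model choice under squared error, is unattainable for finite $\beta$, even if one candidate is the true score.

*Remark 4.* Theorem 2 concerns the worst case, and its densities vary with $n$. We do not determine the powers of $\log n$, and bandwidth matrices are not considered.

## 5. PROOFS

Throughout, $c$ and $C$ are positive constants which do not depend on $f$, $h$ or $n$. Except in the proof of theorem 3, $n$ is sufficiently large. For non-random $V>0$, write $Z\prec V$ if for each $t$ there is a $C$ such that

$$\operatorname{pr}\{|Z|>(\log n)^CV\}\le\exp\{-(\log n)^t\}\qquad(n\ge C),$$

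uniformly in all parameters. Polynomially many such bounds hold simultaneously. Put

$$q_h=f*K_h,\qquad s_h=\nabla\log q_h,\qquad N=n^{d/(d+6)},$$

$$D(h)=J(s_h),\qquad m(h)=P(1+nh^dq_h)^{-1},\qquad A(h)=D(h)+h^{-2}m(h).$$

Note that $m(h)\ge c/n$. The upper bounds rest on the following three lemmas.

*Lemma 1.* For $0<h<\infty$,

$$A(h)\le C(\log n)^dR(h),\qquad nh^2A(h)\ge cN(\log n)^{-4}.$$

*Lemma 2.* For $0<h<\infty$,

(i) $P|\hat\psi_h-s_h|^2\prec h^{-2}m(h)$, and the left-hand side has mean at most $Ch^{-2}m(h)$;

(ii) $J(h)-R(h)\prec\{A(h)/(nh^2)\}^{1/2}$;

(iii) $\mathrm{CV}(h)+I-J(h)-(P_n-P)\ell[s_h]\prec\{A(h)/(nh^2)\}^{1/2}$.

*Lemma 3.*

(i) If $h\le h'<\infty$, then $P(\ell[s_h]-\ell[s_{h'}])^2\le C(\log n)^4h^{-2}\{A(h)+A(h')\}$.

(ii) If $v,v'\in\mathcal H_\beta$, then $P(\ell[v]-\ell[v'])^2\le C\{J(v)+J(v')\}^{1-1/\beta}$.

### 5.1. Properties of the Kernel

Let $\kappa=\nabla\log K$ and $\lambda=\lim_{r\to\infty}\varphi'(r)\in(0,\infty)$. Then $|\kappa|\le\lambda$ and $K(x)\le Ce^{-\lambda|x|/2}$, and each derivative of $K$ is bounded by a multiple of $K$. The function $\varphi'$ is analytic, monotone and not constant, so $\kappa$ is injective.

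Any mixture $q$ of translates of $K$ satisfies

$$|\nabla\log q|\le\lambda,\qquad q(x)\le e^{\lambda|x-y|}q(y),\qquad \ell[\nabla\log q]=2\Delta q/q-|\nabla\log q|^2. \tag{3}$$

Since $|K(x+z)/K(x)-1|\le\frac12$ for small complex $z$, the score of $q$ is holomorphic and bounded by $C$ on a fixed tube.

Write $\ell_h=\ell[\hat\psi_h]$. The ratio $\Delta K/K=\varphi'^2-\varphi''-(d-1)\varphi'/r$ tends to $\lambda^2$ at infinity. Hence, for some $r_0$,

$$|\ell_h|\le Ch^{-2},\qquad h^2\ell_h(x)\ge\lambda^2/2-C\,1\{\min_j|x-X_j|\le r_0h\}. \tag{4}$$

We also have, with $u=h^{-2}$,

$$|\partial\ell_h(x)/\partial u|\le Cn. \tag{5}$$

Indeed, put $r_j=|x-X_j|/h$ and $r_*=\min_jr_j$. The function $h^2\ell_h$ is formed from averages of $\kappa$ and $\Delta K/K$, with weights proportional to $\exp\{\varphi(r_*)-\varphi(r_j)\}$. By assumption (b), the averaged terms have bounded derivatives in $\log h$. The unnormalized weights sum to at least 1, and their derivatives in $\log h$ are at most $C(r_j-r_*)e^{-c(r_j-r_*)}\le C$. This gives inequality (5). Inequalities (4) and (5) also hold for leave-one-out estimates.

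### 5.2. Proof of Theorem 1

By rescaling, take $I=1$. For $h\le2\lambda$, lemma 1 gives $R(h)\ge c/n$. For $h>2\lambda$ we have $J(h)\ge(1-\lambda/h)^2\ge\frac14$. Thus $\inf_hR(h)\ge c/n$.

By lemma 1, $(nh^2)^{-1}\prec A(h)/N$. For $h\le h'$, lemma 3 and Bernstein's inequality therefore give

$$(P_n-P)(\ell[s_h]-\ell[s_{h'}])\prec\Big\{\frac{A(h)+A(h')}{nh^2}\Big\}^{1/2}+\frac1{nh^2}\prec N^{-1/2}\{R(h)+R(h')\}.$$

Apply this bound and lemma 2 on a grid of mesh $n^{-4}$ in $u=h^{-2}\in(0,n^4]$, and interpolate by inequality (5). With $\eta_n=(\log n)^CN^{-1/2}$, outside an event of probability $\exp\{-(\log n)^2\}$, we obtain

$$\begin{aligned}|J(h)-R(h)|&\le\eta_nR(h),\\ |\mathrm{CV}(h)-J(h)-\mathrm{CV}(h')+J(h')|&\le\eta_n\{R(h)+R(h')\}\end{aligned} \tag{6}$$

for all $h,h'\in[n^{-2},\infty]$.

It remains to exclude smaller bandwidths. When $I\le1$, a marginal density of $f$ has total variation at most 1, and so a ball of radius $r$ has probability at most $r$. By expression (4), $h^2P\ell_h\ge\lambda^2/2-Cnh$. Hence, for every sample,

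$$J(h)>J(\infty)\qquad(h\le n^{-2}). \tag{7}$$

Now suppose that $\hat h\le t\le n^{-2}$. Since $\mathrm{CV}(\hat h)\le\mathrm{CV}(\infty)=0$, expression (4) shows that at least $cn$ observations have a neighbour within $r_0t$. Call an observation new if no observation with a smaller index lies within $2r_0t$. A neighbour within $r_0t$ of a new observation is not new, and cannot be shared by two new observations. So at least $cn/2$ observations are not new. Successive conditioning gives

$$\operatorname{pr}(\hat h\le t)\le2^n(2nr_0t)^{cn/2}\le t^{c'n}.$$

Together with expressions (6) and (7), this proves the first two assertions. It also shows that $E\hat h^{-4}\le2n^8$. Since $J(\hat h)\le2+2\lambda^2\hat h^{-2}$, the Cauchy–Schwarz inequality shows that the exceptional event contributes $o(n^{-2})$ to $EJ(\hat h)$. Finally, expressions (6) and (7) give

$$E\inf_hJ(h)\ge(1-2\eta_n)\inf_hR(h), \tag{8}$$

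which is at least $c/n$. The last assertion follows.

### 5.3. Proof of Lemma 1

By rescaling, take $h=1$ and drop it from the notation. Let $Q_z$, $z\in\mathbb Z^d$, be the unit lattice cubes, with probabilities $p_z$. On $Q_z$ we have $q\ge cp_z$, so

$$\int_{Q_z}f/q\le C. \tag{9}$$

*A pointwise bound.* Fix $x$ and put

$$\Phi=\sum_jK(x-X_j),\qquad Y_j=K(x-X_j)\{\kappa(x-X_j)-\psi(x)\},\qquad S=\sum_jY_j .$$

Then $\hat\psi(x)-\psi(x)=S/\Phi$ and

$$E|S|^2=nE|Y_1|^2+n(n-1)q^2|s-\psi|^2.$$

Separating $Y_1$ from the other terms gives

$$E(|S|^2\Phi)=nE\{K(x-X_1)|S|^2\}\le C(1+nq)E|S|^2.$$

By Hölder's inequality, $(E|S|^2)^3\le E|S/\Phi|^2\,\{E(|S|^2\Phi)\}^2$. Consequently

$$E|\hat\psi(x)-\psi(x)|^2\ge c\,\frac{nE|Y_1|^2+n^2q^2|s-\psi|^2}{(1+nq)^2}. \tag{10}$$

Use this where $nq\ge1$. The remaining set has probability at most $2m$, and $|\hat\psi-s|\le2\lambda$ there. Thus $D\le C(R+m)$, and for the first assertion it is enough to bound $m$.

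*Regions near the data.* For each lattice cube $Q$ with probability $p$,

$$\int_Q\int_Q|\kappa(x-y)-\psi(x)|^2f(x)f(y)\,dx\,dy\ge cp^2. \tag{11}$$

Otherwise, normalizing to $p=1$, we could find a sequence along which the integral tends to 0. The functions $\sqrt f$ would be bounded in the Sobolev space $H^1(Q)$. By Rellich's theorem, a subsequence of the densities would converge in $L_1(Q)$. For independent $X,Y,Y'$ from the limiting density we would have $E|\kappa(X-Y)-\kappa(X-Y')|^2=0$, contrary to the injectivity of $\kappa$.

Let $\Omega=\{nq\ge\tau\}$, where $\tau$ is a small constant fixed below. Call $z$ a peak if $p_{z'}\le p_ze^{\lambda|z-z'|/4}$ for all $z'$. On the cube of a peak, $q\le Cp_z$.

If $Q_y$ meets $\Omega$, choose $z$ to maximize $p_ze^{-\lambda|z-y|/4}$. By the triangle inequality $z$ is a peak. Since $q$ on $Q_y$ is at most $C$ times this maximum,

$$np_z\ge c\tau e^{\lambda|z-y|/4},\qquad\text{and so}\qquad|z-y|\le C\log n.$$

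Let $\nu$ be the number of peaks with $np_z\ge c\tau$. By inequalities (10) and (11), each contributes at least $c/n$ to $R$, so $\nu\le CnR$. The set $\Omega'$ of points within $32\lambda^{-1}\log n$ of $\Omega$ is covered by $C\nu(\log n)^d$ lattice cubes. By inequality (9), it contributes at most $C(\log n)^dR$ to $m$.

*Regions far from the data.* Put

$$\omega(x)=\min[1,\ n^{-2}\exp\{\lambda\operatorname{dist}(x,\Omega)/16\}],$$

with $\omega=1$ if $\Omega$ is empty. Taking $v=\omega\hat\psi$ and using equation (1),

$$J\ge P\{2v\cdot(\hat\psi-\psi)-|v|^2\}\ge P(\omega\ell-2\lambda|\nabla\omega|)\ge P\{\omega(\ell-\lambda^2/8)\}.$$

By expression (4), $E\ell\ge\lambda^2/2-Cnq$, which is at least $\lambda^2/4$ off $\Omega$ if $\tau$ is small. Also $\omega=n^{-2}$ on $\Omega$ and $\omega=1$ off $\Omega'$. So the complement of $\Omega'$ has probability at most $C(R+n^{-2})$. As $m\ge c/n$, the first assertion follows.

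*The second assertion.* We may suppose that $A=D+m\le\frac18$. Let $H^2=\int(\sqrt f-\sqrt q)^2$. We shall prove that

$$H^2\le C\{D+(DI)^{1/2}\},\qquad I\le C(A+H\log n),\qquad I\ge c(nm)^{-2/d}. \tag{12}$$

The first two inequalities give $I\le CA^{1/3}(\log n)^{4/3}$. The third then gives $A\ge cn^{-6/(d+6)}(\log n)^{-4}$, as required.

For the first inequality, let $r=(f/q)^{1/2}$, so that $D=4\int|\nabla r|^2q$. Let $\chi$ be a smooth symmetric density supported in the unit ball, and put $\tilde r=\chi*r$ and $\zeta=\tilde r-1$. By inequality (9), $\zeta$ and $\nabla\zeta$ are bounded by $C$. By expression (3), $\int(r-\tilde r)^2q\le CD$. The identity

$$r^2-1=\zeta(\tilde r+1)+(r-\tilde r)^2+2\tilde r(r-\tilde r)$$

therefore gives

$$\int\zeta(f-q)\ge\tfrac12\int\zeta^2q-CD\ge\tfrac14H^2-CD.$$

To bound the left-hand side, define

$$G(x)=\int_{|x|}^\infty t^{1-d}\int_t^\infty e^{-\varphi(y)}y^{d-1}\,dy\,dt .$$

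This function is integrable, and its distributional Laplacian is $K$ minus the unit mass at 0. Convexity of $\varphi$ gives $G\le CK$ for $|x|\ge1$, and hence $\chi*G\le CK$ everywhere. By the Cauchy–Schwarz and Jensen inequalities,

$$\int\zeta(f-q)=\int\nabla\zeta\cdot(G*\nabla f)\le C\Big\{I\int|\nabla r|^2(\chi*G*f)\Big\}^{1/2}\le C(DI)^{1/2}.$$

For the second inequality, let $g=(q+1/n)^{1/2}-n^{-1/2}$. Since $q\le2f+2(\sqrt f-\sqrt q)^2$,

$$\int(\sqrt q-g)^2\le\int\min(q,1/n)\le4(m+H^2).$$

The inequality $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$ and the symmetry of $K$ give

$$2\iint K(x-y)\{g(x)-g(y)\}^2\le\int\log(1+nq)\,(q-K*q)\le CH\log n,$$

where the last step uses $\|q-K*q\|_1\le\|f-q\|_1\le2H$. Next, $\nabla q(x)=\int\nabla K(x-y)\{f(y)-q(x)\}\,dy$. Factorizing the difference and applying the Cauchy–Schwarz inequality,

$$\int|s|^2q\le4\lambda^2\iint K(x-y)\{\sqrt{f(y)}-\sqrt{q(x)}\}^2\le C(m+H\log n).$$

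It remains to note that $I\le2D+4\int|s|^2q+4\lambda^2H^2$.

For the third inequality, the set $B=\{nq\ge1,\ f\ge q/4\}$ has probability at least $\frac34-2m\ge\frac12$. Its volume is at most $4\int_Bf/q\le8nm$. The Gagliardo–Nirenberg inequality for $\sqrt f$ states that $\int f^{1+2/d}\le CI$. Hölder's inequality now gives $\frac12\le(CI)^{d/(d+2)}(8nm)^{2/(d+2)}$. This completes the proof of expression (12) and of lemma 1.

### 5.4. Proof of Lemma 2

Again take $h=1$. We use the following form of the Efron–Stein argument. Let $Z$ be a bounded function of the sample, and let $Z_j$ not depend on $X_j$. Then

$$\sum_j(Z-Z_j)^2\prec V\quad\text{implies}\quad Z-EZ\prec V^{1/2}, \tag{13}$$

provided that the sum never exceeds $n^CV$.

To verify this, let $E_j$ denote expectation given $X_1,\dots,X_j$. The martingale differences of $Z$ are $d_j=(E_j-E_{j-1})(Z-Z_j)$. For $p\ge2$, Burkholder (1988) gives $\|\sum d_j\|_p\le p\|\sum d_j^2\|_{p/2}^{1/2}$. The dual form of Doob's inequality gives $\|\sum E_jy_j\|_{p/2}\le p\|\sum y_j\|_{p/2}$ for $y_j\ge0$, and likewise with $E_{j-1}$. Hence

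$$\|Z-EZ\|_p\le2p^{3/2}\Big\|\sum_j(Z-Z_j)^2\Big\|_{p/2}^{1/2}.$$

Take $p$ to be a power of $\log n$ and apply Markov's inequality.

*Weights.* Let $w_j(x)=K(x-X_j)/\Phi(x)$, and let $w_{ij}\ge w_j$ be this weight when $X_i$ is deleted. Then

$$\sum_{i\ne j}w_{ij}(X_i)\prec1,\qquad Pw_{ij}\prec1/n. \tag{14}$$

The argument uses cones as in Stone (1977). Divide space into a bounded number of cones with vertex $X_j$ and angular diameter at most $\pi/3$. If $x$ and $y$ lie in one cone and $y$ is the nearer to $X_j$, then $K(x-y)\ge K(x-X_j)$. So $w_{ij}(X_i)\le1/k$ when $X_i$ is the $k$th nearest observation in its cone, which gives the first bound.

For the second bound, condition on $X_j$ and cut each cone into successive shells of probability $(\log n)^C/n$, the last possibly smaller. With the required probability, each full shell contains an observation other than $X_i$ and $X_j$. Then $w_{ij}\le1/k$ on the $k$th shell, and summation gives the bound.

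*Linearization.* Put $\mathbf K=(K,\nabla K,\Delta K)$, $\bar y=n\,\mathbf K*f$ and

$$\theta=(1+nq)^{-1/2},\qquad \xi(x)=1+\theta(x)\Big|\sum_j\mathbf K(x-X_j)-\bar y(x)\Big| .$$

Bernstein's inequality gives $\|\xi(x)\|_p\le Cp$ and, after conditioning on $X_i$, $\|\xi(X_i)\|_p\le Cp$. Since $P\theta^2=m\ge c/n$, the inequalities of Minkowski and Bernstein give

$$P(\xi^2\theta^2)\prec m,\qquad P_n(\xi^2\theta^2)\prec m. \tag{15}$$

Let $\ell_i$ and $\ell_{ij}$ be the versions of $\ell$ with the indicated observations deleted, and let $\bar\ell=\ell[s]$. By expression (3), these functions are obtained by applying

$$\Gamma(y_0,y_1,y_2)=2y_2/y_0-|y_1|^2/y_0^2$$

to the corresponding sum of the $\mathbf K(x-X_j)$, or to $\bar y$. On the convex cone $\{|y|\le Cy_0\}$, which contains all these vectors, the $k$th derivatives of $\Gamma$ are $O(y_0^{-k})$. Define

$$\Lambda_j(x)=1\{nq(x)\ge1\}\,\nabla\Gamma\{\bar y(x)\}\cdot\mathbf K(x-X_j).$$

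Directly from the definitions,

$$|\Lambda_j|\le CK(\cdot-X_j)\theta^2,\qquad|\Lambda_j|\le C(1+\xi\theta)w_j. \tag{16}$$

We claim also that

$$|\hat\psi-s|+|\ell_i-\bar\ell|+w_j\le C\xi\theta,\qquad|\ell_i-\ell_{ij}-\Lambda_j|\le C\xi\theta\,w_{ij}. \tag{17}$$

Deleting a term changes a weighted average of bounded quantities by at most $C$ times its weight. Thus $|\ell_i-\ell_{ij}|\le Cw_{ij}$, and the claim is immediate where $\xi\theta$ exceeds a small constant. Elsewhere $nq\ge\theta^{-2}/2\ge1$, and each sum $y$ with at most two deletions satisfies $|y-\bar y|\le C\xi\theta\,nq\le nq/2$. There $K(\cdot-X_j)/(nq)\asymp w_{ij}$, and the claim follows from Taylor's theorem.

Assertion (i) follows from expressions (15) and (17) and the bound $E\xi(x)^2\le C$. In particular, $J\prec A$.

*Assertion (ii).* Let $J_j$ be the loss when $X_j$ is deleted. Equation (1) and direct expansion give, respectively,

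$$|J-J_j|\le CPw_j,\qquad|J-J_j|\le CP\{(|\hat\psi-\psi|+w_j)w_j\}. \tag{18}$$

Since $\sum_jw_j=1$, the Cauchy–Schwarz inequality yields

$$\sum_j(J-J_j)^2\le C\max_jPw_j\,\{J+P(\xi^2\theta^2)\}\prec A/n.$$

Now apply implication (13).

*Assertion (iii).* The statistic

$$Z=\sum_i\{(\ell_i-\bar\ell)(X_i)-P(\ell_i-\bar\ell)\}$$

has mean 0, and

$$\mathrm{CV}+I-J-(P_n-P)\bar\ell=Z/n+n^{-1}\sum_j(J_j-J).$$

The last term is $O(1/n)$ by expression (18). It is therefore sufficient to show that $\sum_j(Z-Z_j)^2\prec nm$, where $Z_j$ is computed with $X_j$ removed throughout. Put $\rho_{ij}=\ell_i-\ell_{ij}-\Lambda_j$. Then $Z-Z_j=T_{1j}+T_{2j}+T_{3j}$, where

$$T_{1j}=(\ell_j-\bar\ell)(X_j)-P(\ell_j-\bar\ell),$$

$$T_{2j}=\sum_{i\ne j}\{\Lambda_j(X_i)-P\Lambda_j\},\qquad T_{3j}=\sum_{i\ne j}\{\rho_{ij}(X_i)-P\rho_{ij}\}.$$

Expressions (15) and (17) give $\sum_jT_{1j}^2\prec nm$.

Given $X_j$, the terms of $T_{2j}$ are independent and centred. Since $|\nabla\log\theta|\le\lambda/2$, expression (16) gives $\sup_x|\Lambda_j(x)|\le C\theta(X_j)$. Bernstein's inequality bounds $T_{2j}^2$, with the required probability, by a power of $\log n$ times $nP\Lambda_j^2+\theta(X_j)^2$. By expression (16), $\sum_j\Lambda_j^2\le C\xi\theta^2$. Hence $\sum_jT_{2j}^2\prec nm$.

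Finally, by expression (17) and the Cauchy–Schwarz inequality,

$$T_{3j}^2\le C\sum_{i\ne j}\{w_{ij}(X_i)+Pw_{ij}\}\ \sum_{i\ne j}\{(\xi^2\theta^2w_{ij})(X_i)+P(\xi^2\theta^2w_{ij})\}.$$

The first sum is $\prec1$ by expression (14). Summing the second over $j$, and using $\sum_{j\ne i}w_{ij}=1$, gives $n(P_n+P)(\xi^2\theta^2)\prec nm$. This completes the proof of lemma 2.

### 5.5. Proof of Lemma 3

We first show that a good bounded estimate forces regularity of $f$. Suppose that $|v|\le B$, where $B\ge1$ is a constant. Partition space into cubes $Q$ of a sufficiently small fixed side. Let $\mu$ be the mean of $\sqrt f$ over $Q$, and put $\bar f=\mu^2$ on $Q$, so that $\int\bar f\le1$. Then there is a function $e$ such that

$$f\le C(\bar f+e^2),\qquad\bar f\le C(f+e^2),\qquad\int e^2\le J(v). \tag{19}$$

To prove this, put $e_0=|v-\psi|\sqrt f/2$, so that $|\nabla\sqrt f|\le B\sqrt f/2+e_0$. Lemma 7.16 of Gilbarg and Trudinger (1983) gives, almost everywhere on $Q$,

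$$g:=|\sqrt f-\mu|\le\mathcal T|\nabla\sqrt f|,\qquad\text{where}\quad\mathcal Tw(x)=C_d\int_Q|x-y|^{1-d}w(y)\,dy .$$

If $Q$ is small, the positive operator $\mathcal T$ has norm at most $1/(2B)$ on both $L_2(Q)$ and $L_\infty(Q)$. Iterating the inequality $g\le\mathcal T(Bg/2+B\mu/2+e_0)$ gives

$$g\le\mu/3+e,\qquad e=\sum_{k\ge0}(B\mathcal T/2)^k\mathcal Te_0 .$$

Since $\|e\|_{L_2(Q)}\le\|e_0\|_{L_2(Q)}$, expression (19) follows.

For part (i), take $h=1$, $v=s_1$ and $v'=s_{h'}$. In both parts put $w=v-v'$ and $S=J(v)+J(v')$. Then $w$ and $\nabla w$ are bounded, $P|w|^2\le2S$ and

$$\ell[v]-\ell[v']=w\cdot(v+v')+2\operatorname{div}w.$$

By expression (19),

$$P(\ell[v]-\ell[v'])^2\le CS+C\int|\nabla w|^2\bar f,\qquad\int|w|^2\bar f\le CS .$$

As $\bar f$ is constant on each cube, we may now interpolate without a weight.

In part (i), $w$ is holomorphic and bounded on a fixed tube. If the cubes are small, its Taylor polynomial $\pi$ of degree $k$ approximates it on $Q$, together with its first derivatives, to within $C2^{-k}$. The $L_2$ Markov inequality (Hille *et al.*, 1937) states that $\|\nabla\pi\|_{L_2(Q)}\le Ck^2\|\pi\|_{L_2(Q)}$. Hence

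$$\int|\nabla w|^2\bar f\le Ck^4(S+4^{-k}).$$

Take $k=\lceil\log n\rceil$ and recall that $A(1)\ge c/n$.

In part (ii) we may suppose that $S\le1$. For $0<t\le1$, subdivide each $Q$ into cubes with side of order $t$. On each of these, a polynomial of degree $\lceil\beta\rceil-1$ approximates $w$ to within $Ct^\beta$, and its gradient approximates $\nabla w$ to within $Ct^{\beta-1}$. The same polynomial inequality, rescaled, gives

$$\int|\nabla w|^2\bar f\le C(t^{-2}S+t^{2\beta-2}).$$

Minimizing over $t$ completes the proof.

### 5.6. Proof of Remark 2

Let $v$ be Hölder continuous with exponent $\alpha\le1$ and constant $B$. Then, for all $t>0$,

$$D(h)\le C\{J(v)+B^2h^{2\alpha}\},\qquad m(h)\le C(1+t/h)^d/n+\operatorname{pr}(|X_1|>t). \tag{20}$$

The second bound follows from inequality (9). For the first, take $h=1$. Since $s=\{K*(\psi f)\}/q$, Jensen's inequality gives

$$|s(x)-v(x)|^2\le\frac2{q(x)}\int K(x-y)\{|\psi(y)-v(y)|^2+B^2|x-y|^{2\alpha}\}f(y)\,dy.$$

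Integrate against $f(x)$. By inequality (9), $\int K(x-y)(1+|x-y|^2)f(x)/q(x)\,dx\le C$, and the bound follows.

Lipschitz fields are dense in $L_2(f)$, so $D(h)\to0$ as $h\to0$. For fixed $h$, $m(h)\to0$ as $n\to\infty$. Lemma 2(i) gives $R\le CA$, so theorem 1 implies consistency. For the rate, take $v=\psi$, $t=C\log n$ and $h=\{(\log n)^d/n\}^{1/(2\alpha+d+2)}$.

### 5.7. Proof of Theorem 2

We construct a risk curve with two separated minima. A diffuse component, whose mass cannot be estimated accurately enough, decides which of them is lower. We index bandwidths by $u=h^{-2}$.

*A non-convex bias curve.* Let $g(x)\propto K_B(x)(1+\epsilon\cos x_1)$, where $0<\epsilon<1$. Let $F(u)$ be the value of $D(h)$ for this density, with $F(0)$ its Fisher information. Then $F$ is continuous. It is positive because $g\ne g*K_h$, and it tends to 0 at infinity by expression (20).

Put $\widehat K(h)=\int\cos(hx_1)K(x)\,dx$. As $B\to\infty$, the score of $g*K_h$ converges uniformly to $\nabla\log\{1+\epsilon\widehat K(h)\cos x_1\}$. Letting first $B\to\infty$ and then $\epsilon\to0$, we obtain

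$$2\epsilon^{-2}F(u)\to\{1-\widehat K(u^{-1/2})\}^2 .$$

Since $\widehat K$ decreases faster than any power, the limit has value 1 and derivative 0 at $u=0$. It tends to 0 at infinity, so it is not convex. We may therefore fix $B$ and $\epsilon$ for which $F$ is not convex. There are then $0<u_1<u_2$, and a closed interval $V\subset(u_1,u_2)$ of positive length, such that on $V$ the function $F$ lies strictly above its chord from $u_1$ to $u_2$.

*The family.* Put

$$L=n^{1/(d+6)},\qquad b=(\log n)^{d+1}N/n,\qquad\delta=(b/n)^{1/2}.$$

For $a$ of the same order as $b$, consider

$$f_{a,T}=(1-a-b)K_L+b\,g(\cdot-Te_1)+aK_T .$$

Generate the sample by randomly ordering the first $k_0$, $k_1$ and $k_2$ terms of independent sequences from the three components, where the counts are multinomial. The third sequence is written as $TZ_1,TZ_2,\dots$, with $Z_i$ drawn from $K$. Let $J^0_k(u)$ and $J^1_k(u)$ be the losses, in the separate problems with densities $K_L$ and $g$, based on $k$ terms. For $k=0$ use the zero estimate.

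For large $n$ and $T$ we have $I\le1$. By inequality (7), we may restrict both the selector and the infimum to $u\le n^4$. We shall let $T\to\infty$ with $n$ fixed. Apart from the negligible event $k_0k_1=0$, almost surely

$$J(h)\to S_a(u):=(1-a-b)J^0_{k_0}(u)+bJ^1_{k_1}(u)+a\lambda^2u, \tag{21}$$

uniformly for $u\le n^4$.

To verify this, use equation (1). By convexity and Fatou's lemma, $I$ tends to the weighted sum of the informations of the first two components. At a point drawn from either of these components, the weights of observations from the other components vanish. At a point $Tz$ from the third, for almost every $z$, the weights concentrate on observations whose distances diverge and whose directions have a common limit. There $h^2\ell_h\to2\lambda^2-\lambda^2$. Bounded convergence and inequality (5) give expression (21), also in mean.

For $K_L$, a Taylor expansion using the symmetry of $K$, and the bound $\lambda/L$ on its score, give

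$$D(h)\le C\min(h^4L^{-6},L^{-2}).$$

Also $m(h)\le C(\log n)^dN/n$ by expression (20), for bounded $u$ and sample sizes between $n/2$ and $n$. Note that $L^{-6}=N/n$. Let $\bar S_a=ES_a$. By lemma 2(i), uniformly for bounded $u$,

$$b^{-1}\bar S_a(u)=F(u)+(a/b)\lambda^2u+r_n(a,u)+o(1),$$

where $r_n\ge0$, and $r_n\to0$ uniformly when $u$ is also bounded away from 0.

It follows that $\bar S_a$ has no minimizer in $V$. For a small constant $c_-$, all minimizers lie to the right of $V$ when $a=c_-b$. For a large constant $c_+$, they all lie to the left when $a=c_+b$.

For $c_-b/2\le a\le2c_+b$ we have $S_a(u)\ge a\lambda^2u$ and $\bar S_a(1)\le Cb$. By lemmas 1 and 2 and expression (21), $S_a(1)\le Cb$ with probability at least $1-n^{-2}$. We can therefore restrict all minimizations to $[0,\bar u]$, for a large constant $\bar u$. A selected value outside this range may be replaced by 1, at negligible cost.

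The sets of $a\in[c_-b,c_+b]$ having a minimizer to the left and to the right of $V$ are closed and non-empty, and they cover this interval. Hence some $\bar S_{a_0}$ has two minimizers $u_-<u_+$ with $u_+-u_-\ge c$.

*Isolating the parameter.* Let $W$ be the integer part of a large power of $\log n$, and let $a_j=a_0+j\delta$ for $|j|\le W$. Put $k_*=\lfloor n(1-a_0-b)\rfloor$ and

$$Y(u)=(1-a_0-b)J^0_{k_*}(u)+bJ^1_{k_1}(u).$$

The law of $Y$ does not depend on $a$. Under the parameter $a_j$,

$$\sup_{u\le\bar u}|S_{a_j}(u)-Y(u)-a_j\lambda^2u|\prec n^{-c}\delta. \tag{22}$$

Indeed, $J^0_k\prec n^{-c}$ for $n/2\le k\le n$, so the change in the coefficient is harmless. It remains to compare $J^0_{k_0}$ with $J^0_{k_*}$, where $|k_0-k_*|\prec n\delta$.

By expressions (14) and (18), each increment $J^0_k-J^0_{k-1}$ is $\prec1/n$. Condition on the unordered set of the first $k$ terms and on all later terms. By expressions (17) and (18), the conditional mean of the increment is at most

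$$Ck^{-1}\{(J^0_k)^{1/2}+P(\xi\theta)\}\prec n^{-1-c}$$

in absolute value. The centred increments are reverse martingale differences. By Burkholder's inequality, a sum of $t$ consecutive increments is therefore $\prec t^{1/2}/n+tn^{-1-c}$. For $t\prec n\delta$ this is $\prec n^{-c'}\delta$, because $n\delta\ge N^{1/2}$. A union bound over the possible counts and a grid in $u$, with inequality (5), proves expression (22).

*The testing argument.* The function

$$\Psi(a)=\min_{u\le\bar u}\{Y(u)+a\lambda^2u\}$$

is concave, so its second differences $B_j=2\Psi(a_j)-\Psi(a_{j-1})-\Psi(a_{j+1})$ are non-negative. Expressions (8), (21) and (22) give

$$E\Psi(a_0)\ge\min_u\bar S_{a_0}(u)-(\log n)^C\delta,$$

where $C$ does not depend on the choice of $W$. Evaluating at $u_-$ and $u_+$, respectively,

$$E\{\Psi(a_W)+\Psi(a_{-W})\}\le2\min_u\bar S_{a_0}(u)-W\delta\lambda^2(u_+-u_-)+o(\delta).$$

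If the power defining $W$ is large enough, then

$$\sum_{|j|<W}(W-|j|)\,EB_j=E\{2\Psi(a_0)-\Psi(a_W)-\Psi(a_{-W})\}\ge cW\delta .$$

Thus $EB_j\ge c\delta/W$ for some $j$.

Now condition on the three sequences, the random ordering and $k_1$. This fixes $Y$. The sample is then determined by $k_2$, which is binomial with parameters $n-k_1$ and $a/(1-b)$. Its laws under $a_{j-1}$ and $a_{j+1}$ have Hellinger affinity at least $(1-C\delta^2/b)^n\ge c$. They therefore have a common part of mass at least $c'$.

For any $u\le\bar u$, the two non-negative regrets $Y(u)+a_{j\pm1}\lambda^2u-\Psi(a_{j\pm1})$ add to at least $B_j$. So, for any selector, one of the two expected regrets is at least $c\delta/W$. The errors in expressions (21) and (22) are uniform in $u$. Hence for large $T$ one of the two densities satisfies

$$EJ(\tilde h)-E\inf_hJ(h)\ge c\delta/W,\qquad E\inf_hJ(h)\le R(1)\le Cb .$$

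Since $\delta/b=(\log n)^{-(d+1)/2}N^{-1/2}$, theorem 2 follows.

### 5.8. Proof of Theorem 3

Let $v_*$ be a best candidate, and put $\gamma_x=\gamma+x/n$. By lemma 3(ii) and Bernstein's inequality, with probability at least $1-e^{-x}$, for all $j$,

$$J(v_j)-J(v_*)\le P_n(\ell[v_j]-\ell[v_*])+C\gamma_x^{1/2}J(v_j)^{(\beta-1)/(2\beta)}+C\gamma_x .$$

For $v_j=\hat v$ the empirical term is not positive. Solving the resulting inequality gives

$$J(\hat v)-J(v_*)\le C\{J_0^{(\beta-1)/(2\beta)}\gamma_x^{1/2}+\gamma_x^{\beta/(\beta+1)}+\gamma_x\}.$$

Integration over $x$ proves the upper bound.

For the lower bound, let $c_0$ be a small constant and put

$$k=\lfloor\log_2M\rfloor,\qquad t=\max(J_0,\gamma^{\beta/(\beta+1)})^{1/(2\beta)},\qquad\tau=c_0t^{\beta+1},\qquad\eta=c_0\gamma^{1/2}.$$

Then $t\le1$ and $\tau\ge\eta$, with $\tau=\eta$ when $J_0\le\gamma^{\beta/(\beta+1)}$.

Let $f_0\propto\exp\{-(1+|x/L|^2)^{1/2}\}$, where $L$ is now a large constant multiple of $k$. Its score $\psi_0$ lies in $\frac12\mathcal H_\beta$, and $f_0\asymp L^{-d}$ on $[0,L]^d$. Cut this cube into $k$ equal slabs, and fill a fixed proportion of each slab with disjoint cubes of side $t$. Let $g_l$ be the sum, over the cubes in slab $l$, of rescaled copies of a fixed smooth bump of height 1 supported inside a cube. For $\sigma\in\{-1,1\}^k$, define

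$$f_\sigma\propto f_0\exp\Big(\eta\sum_l\sigma_lg_l\Big),\qquad v_\sigma=\psi_0+\tau\sum_l\sigma_l\nabla g_l .$$

Take the $v_\sigma$ as candidates, with repetitions if necessary. For small $c_0$ they belong to $\mathcal H_\beta$, and under $f_\sigma$ we have

$$J(v_\sigma)\le C(\tau-\eta)^2t^{-2}\le J_0.$$

An incorrect $l$th sign increases the loss by

$$4\tau\eta\int|\nabla g_l|^2f_\sigma\ge c\tau\eta/(kt^2).$$

Densities which differ in one sign have squared Hellinger distance at most $C\eta^2/k\le Cc_0^2/n$. So, under a uniform prior on $\sigma$, every rule gets each sign wrong with probability at least $c$; this is Assouad's argument (Tsybakov, 2009). The expected excess loss is therefore at least $c\tau\eta/t^2=c'\,t^{\beta-1}\gamma^{1/2}$, which is of the stated order. This completes the proof of theorem 3.
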